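\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\title{\bf\large A Short Convergence Proof for Two Stochastic Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Boonsiriphatthanajaroen
and Henderson on the standard and away-step Frank-Wolfe algorithms with estimated
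gradients. The geometry reduces to the fact that a polytope containing the origin
agrees with a cone near the origin. The probability reduces to a union bound,
because a long enough run of accurate gradient estimates ends the search from any
state. Neither pyramidal-width theory nor martingales are needed. The algorithms
and assumptions are unchanged, and the conclusions are stronger. The expected
number of iterations to reach accuracy $\eps$ improves from $\bigO(\eps^{-2})$ to
$\bigO(\eps^{-1}\log\eps^{-1})$ for the standard algorithm, and from
$\bigO(\eps^{-1})$ to $\bigO(\log\eps^{-1})$ with away steps.
\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm \cite{FW} minimizes a smooth convex function over a
polytope by solving one linear program per iteration. Its away-step variant can
also withdraw weight from vertices chosen earlier. We consider both methods for
the problem
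\[
\min_{x\in\X} f(x)=\E[F(x,\xi)],\qquad \X=\{x\in\R^d: Ax\le b\},
\]
where $\X$ is bounded, $f$ is smooth and strongly convex, and $\nabla f$ must be
estimated by simulation. Let $f^*$ be the optimal value, and let $T_\eps$ be the
first index $k$ at which the iterate $x_k$ satisfies $f(x_k)-f^*\le\eps$.

Boonsiriphatthanajaroen and Henderson \cite{BH} study $T_\eps$ when each gradient
estimate is accurate with high conditional probability and arbitrary otherwise.
Their main result is a Lyapunov drift inequality (their Theorem~5.1) and its
consequence (their Theorem~5.2): $T_\eps$ has a finite moment generating function
near zero, and its mean is $\bigO(\eps^{-2}(f(x_0)-f^*))$ for the standard
algorithm and $\bigO(\eps^{-1}(f(x_0)-f^*))$ with away steps. Their Theorems~6.1
and~6.2 give sample sizes that deliver the required accuracy. We reprove all four
theorems, under the same numbers. Two observations account for the simplification.

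The first is geometric. If $U$ is the set of active vertices, then the gap that
drives the away-step method is the support function of the polytope
$\conv(U)-\X$. This polytope contains the origin, so it agrees with a cone near
the origin, and there are only finitely many sets $U$. No other geometry is
needed.

The second is probabilistic. There is a deterministic $K$ such that $K$
consecutive accurate estimates end the search. So $T_\eps>k$ forces an inaccurate
estimate among the last $K$ iterations, and a union bound shows that
$\Prob(T_\eps>k)$ is at most half the average of its $K$ predecessors. This one
inequality bounds both the mean and the tail of $T_\eps$.

Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:algs} fixes the setting. Section~\ref{sec:prep} analyzes a single
iteration. Section~\ref{sec:iter} proves the main result, and
Section~\ref{sec:sample} derives the sample sizes.

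\section{Related Work}\label{sec:related}

Global linear convergence of the away-step method with exact gradients rests on a
lower bound for the gap just mentioned. Lacoste-Julien and Jaggi \cite{LJJ}
obtained such a bound by introducing the pyramidal width. Beck and Shtern
\cite{BS} obtained one with an explicit constant through linear programming
duality. Pe\~na and Rodr\'iguez \cite{PR} used duality and complementary slackness
to identify the pyramidal width with a facial distance; see \cite{WPP} for local
and affine-invariant versions. Closest to our Lemma~\ref{lem:cone} is
\cite[Proposition~1]{PR}, which describes the constant by longest segments between
$\conv(U)$ and $\X$. We observe that these segments are visibly bounded below in
length once $\conv(U)-\X$ is described by inequalities. That polytopes are locally
conic is a textbook fact, but we do not know of an earlier proof of the gap bound
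along these lines.

The analysis in \cite{BH} has seven preparatory lemmas. Two are quoted from
\cite{BS}, and they are applied to a direction that is perturbed to absorb the
gradient error. Following the good-event approach of \cite{BCMS}, it then tunes a
Lyapunov function, builds a supermartingale, and applies optional stopping and
Jensen's inequality. Our bound on $T_\eps$ uses none of these steps.
Table~\ref{tab} compares the conclusions.

Several of our ingredients are borrowed. Lemma~\ref{lem:std} is the usual estimate
for an inexact linear oracle \cite{Jaggi,BH}. The short-step calculation in
Lemma~\ref{lem:away} and the count of drop steps follow \cite{LJJ,BH}. Strong
convexity enters Lemma~\ref{lem:gap} as it does in \cite[Section~3]{PR}. The
two-case average that proves Theorem~\ref{thm:drift} is the one in \cite{BH}.
Waiting for a run of successes is a classical way to bound a hitting time; compare
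\cite[Section~10.11]{Williams}.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lc|cc|cc|cc}
 & & \multicolumn{2}{c|}{\bf Sample Size} & \multicolumn{2}{c|}{\bf Iteration}
 & \multicolumn{2}{c}{\bf Total}\\
{\bf Algorithm} & {\bf Sub-Gaussian?} & \cite{BH} & Here & \cite{BH} & Here
 & \cite{BH} & Here\\ \hline
Standard & No & $\eps^{-4}$ & $\eps^{-3}\ell$ & $\eps^{-2}$ & $\eps^{-1}\ell$
 & $\eps^{-6}$ & $\eps^{-4}\ell^2$\\
Away-Step & No & $\eps^{-2}$ & $\eps^{-1}\ell$ & $\eps^{-1}$ & $\ell$
 & $\eps^{-3}$ & $\eps^{-1}\ell^2$\\
Standard & Yes & $\eps^{-2}\ell$ & $\eps^{-2}\ell$ & $\eps^{-2}$ & $\eps^{-1}\ell$
 & $\eps^{-4}\ell$ & $\eps^{-3}\ell^2$\\
Away-Step & Yes & $\eps^{-1}\ell$ & $\eps^{-1}\log\ell$ & $\eps^{-1}$ & $\ell$
 & $\eps^{-2}\ell$ & $\eps^{-1}\ell\log\ell$
\end{tabular}
\caption{Orders of the upper bounds for a fixed problem as $\eps\to0$, with
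$\ell=\log(1/\eps)$. Rows marked ``No'' assume bounded variance. The iteration
and total columns bound expectations.}
\label{tab}
\end{table}

Fast rates are already known in other models. Goldfarb, Iyengar and Zhou
\cite{GIZ} prove linear convergence in expectation of a stochastic away-step
method for finite sums of strongly convex functions, using geometrically growing
samples. Hazan and Luo \cite{HL} show that the standard method, with a different
step-size schedule, reaches expected error $\eps$ with $\bigO(\eps^{-3})$ gradient
samples. We do not claim that the totals in Table~\ref{tab} are optimal.

\section{Algorithms}\label{sec:algs}

Let $\V$ be the vertex set of $\X$, let $N=|\V|$, and let $D$ be the diameter of
$\X$. Norms are Euclidean. Let $x^*$ be the minimizer, and put
\[
h_k=f(x_k)-f^*,\qquad H=\max_{x\in\X}f(x)-f^*,\qquad
T_\eps=\inf\{k\ge0:h_k\le\eps\}.
\]
The initial state is deterministic, with $h_0>\eps>0$. In particular, $D>0$.

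\begin{assp}\label{ass:f}
On $\X$, the function $f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is
$L$-Lipschitz.
\end{assp}

This assumption is in force throughout. We use it in the form
\begin{equation}\label{eq:f}
\frac{\mu}{2}\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac L2\|y-x\|^2
\qquad(x,y\in\X),
\end{equation}
which also shows that $\mu\le L$.

\subsection{The Standard and Away-Step Frank-Wolfe Algorithms}

The algorithms are those of \cite{BH}. At iteration $k$, each draws an estimate
$g_k$ of $\nabla f(x_k)$, finds a vertex $s_k$ minimizing $g_k^Ts$ over $s\in\X$,
and sets $x_{k+1}=x_k+\gamma_kd_k$. The \emph{standard algorithm} takes
\[
d_k=s_k-x_k,\qquad \gamma_k=\min\Big\{1,\frac{\eps}{2LD^2}\Big\}.
\]

The \emph{away-step algorithm} stores $x_k$ as a convex combination
$\sum_{u\in U_k}\alpha_uu$, with positive weights, of a set $U_k\subseteq\V$ of
active vertices. It finds $v_k$ maximizing $g_k^Tv$ over $v\in U_k$, and sets
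\[
(d_k,\gamma_k^{\max})=
\begin{cases}
(s_k-x_k,\ 1) & \text{if } g_k^T(x_k-s_k)\ge g_k^T(v_k-x_k),\\[2pt]
\big(x_k-v_k,\ \alpha_{v_k}/(1-\alpha_{v_k})\big) & \text{otherwise (an away step).}
\end{cases}
\]
Its step size is
\[
\gamma_k=\min\Big\{\gamma_k^{\max},\frac{-g_k^Td_k}{L\|d_k\|^2}\Big\},
\]
with $\gamma_k=0$ if $d_k=0$. The new weights are read off from
$x_{k+1}=(1-\gamma_k)x_k+\gamma_ks_k$ or $x_{k+1}=(1+\gamma_k)x_k-\gamma_kv_k$.
An away step with $\gamma_k=\gamma_k^{\max}$ removes $v_k$ from the active set and
is called a \emph{drop}. Thus $N_k=|U_k|$ falls by one at a drop and rises by at
most one at any other iteration.

We write $e_k=\|g_k-\nabla f(x_k)\|$ for the gradient error and
$\Delta_k=g_k^T(v_k-s_k)$ for the gap.

\begin{defn}[\cite{BH}]
Fix $\eps_g\in(0,1/(4D))$. Iteration $k$ is \emph{good} if $e_k\le\eps/(4D)$ in
the standard algorithm, or if $e_k\le\eps_g\Delta_k$ in the away-step algorithm.
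Otherwise it is \emph{bad}.
\end{defn}

\section{Preparatory Results for the Convergence Analysis}\label{sec:prep}

The results of this section hold on every sample path.

\subsection{Results for the Standard Frank-Wolfe Algorithm}

\begin{lemma}\label{lem:std}
If iteration $k<T_\eps$ is good, then $h_{k+1}\le(1-\beta_S)h_k$, where
$\beta_S=\min\{1/2,\eps/(4LD^2)\}$.
\end{lemma}

\begin{proof}
Since $g_k^T(s_k-x^*)\le0$ and $f$ is convex,
\[
\nabla f(x_k)^Td_k\le\nabla f(x_k)^T(x^*-x_k)+(\nabla f(x_k)-g_k)^T(s_k-x^*)
\le-h_k+\eps/4.
\]
Also $L\gamma_kD^2/2\le\eps/4$. So \eqref{eq:f} and $h_k>\eps$ give
$h_{k+1}\le h_k-\gamma_k(h_k-\eps/2)\le(1-\gamma_k/2)h_k$.
\end{proof}

\subsection{Results for the Away-Step Frank-Wolfe Algorithm}

For nonempty $U\subseteq\V$, let $P_U=\{y-y':y\in\conv(U),\ y'\in\X\}$.

\begin{lemma}\label{lem:cone}
There is $w\in(0,D]$, depending only on $\X$, such that $wz/\|z\|\in P_U$ for
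every $U$ and every nonzero $z\in P_U$.
\end{lemma}

\begin{proof}
Each $P_U=\conv(U-\V)$ is a polytope containing $0$. It is therefore defined by
finitely many inequalities $c_i^Tz\le r_i$ with $\|c_i\|=1$ and $r_i\ge0$. Let $w$
be the least of $D$ and all the positive $r_i$, over the finitely many sets $U$.
Then $wz/\|z\|$ satisfies the inequalities with $r_i=0$ because $z$ does, and it
satisfies the others because its norm is $w\le r_i$.
\end{proof}

The next bound holds whether or not the iteration is good. This lets us use it
again for the sample sizes.

\begin{lemma}\label{lem:gap}
If $k<T_\eps$, then $\max\{h_k,\,w\sqrt{2\mu h_k}\}\le\Delta_k+De_k$.
\end{lemma}

\begin{proof}
Every $y\in P_{U_k}$ has $\|y\|\le D$ and, by the choice of $v_k$ and $s_k$,
$g_k^Ty\le\Delta_k$. Hence $\nabla f(x_k)^Ty\le\Delta_k+De_k$. The nonzero vector
$z=x_k-x^*$ lies in $P_{U_k}$. By \eqref{eq:f} and the arithmetic-geometric mean
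inequality,
\[
\nabla f(x_k)^Tz\ge h_k+\frac\mu2\|z\|^2\ge\max\big\{h_k,\ \|z\|\sqrt{2\mu h_k}\big\}.
\]
Now take $y=z$, and then $y=wz/\|z\|$, as Lemma~\ref{lem:cone} permits.
\end{proof}

\begin{lemma}\label{lem:away}
If iteration $k<T_\eps$ is good, then $h_{k+1}\le h_k$. If in addition it is not a
drop, then
\[
h_{k+1}\le(1-\beta_A)h_k,\qquad\text{where }
\beta_A=\Big(\frac12-2\eps_gD\Big)\frac{\mu w^2}{4LD^2}>0.
\]
\end{lemma}

\begin{proof}
Let $a=-g_k^Td_k$. It is the larger of two numbers with sum $\Delta_k\ge0$, so
$\Delta_k\le2a$ and $e_k\le2\eps_ga$. By \eqref{eq:f} and
$L\gamma_k\|d_k\|^2\le a$,
\[
h_k-h_{k+1}\ge\gamma_k(a-De_k)-\frac{\gamma_ka}{2}
\ge\Big(\frac12-2\eps_gD\Big)\gamma_ka\ge0.
\]
Since $\Delta_k+De_k\le5a/2$, Lemma~\ref{lem:gap} gives
$a\ge\frac25\max\{h_k,w\sqrt{2\mu h_k}\}>0$. If the iteration is not a drop, then
$\gamma_k$ equals $1$ or $a/(L\|d_k\|^2)$. As $\mu w^2\le LD^2$, it follows that
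\[
\gamma_ka\ge\min\Big\{a,\frac{a^2}{LD^2}\Big\}
\ge\min\Big\{\frac25,\frac{8\mu w^2}{25LD^2}\Big\}h_k
\ge\frac{\mu w^2}{4LD^2}\,h_k.\qedhere
\]
\end{proof}

\section{Iteration Complexity}\label{sec:iter}

Let $\F_k$ be the $\sigma$-algebra of the history just before $g_k$ is drawn. As
in \cite{BH}, the hypothesis on the estimates is that, for every $k$,
\begin{equation}\label{eq:pg}
\Prob(\text{iteration $k$ is good}\mid\F_k)\ge p_g\quad\text{on }\{T_\eps>k\}.
\end{equation}
Nothing is assumed about $g_k$ at bad iterations. We begin with the drift
inequality of \cite{BH}, which is now immediate. It is not used afterwards.

\begin{thm}\label{thm:drift}
Let $\Phi^{(S)}_k=\exp(h_k)$ for the standard algorithm and
$\Phi^{(A)}_k=\exp(\nu h_k+(1-\nu)N_k)$ for the away-step algorithm. One can
choose $p_g,\nu,\delta_S,\delta_A\in(0,1)$ so that \eqref{eq:pg} at iteration $k$
implies
\[
I(T_\eps>k)\,\E\big[\Phi^{(q)}_{k+1}/\Phi^{(q)}_k\,\big|\,\F_k\big]\le e^{-\delta_q},
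\qquad q=S,A.
\]
\end{thm}

\begin{proof}
Take any $\nu\in((1+\beta_A\eps)^{-1},1)$. By Lemmas~\ref{lem:std}
and~\ref{lem:away}, a good iteration $k<T_\eps$ lowers $\log\Phi^{(q)}$ by at least
$c_q>0$, where $c_S=\beta_S\eps$ and $c_A=\min\{\nu\beta_A\eps-(1-\nu),\,1-\nu\}$.
No iteration raises it by more than $C_q$, where $C_S=H$ and $C_A=\nu H+1-\nu$.
The left side is therefore at most $p_ge^{-c_q}+(1-p_g)e^{C_q}$, which tends to
$e^{-c_q}$ as $p_g\to1$. So any positive $\delta_q<\min\{c_q,1\}$ works once $p_g$
is close enough to $1$.
\end{proof}

We turn to the stopping time. For the away-step algorithm, let $\beta=\beta_A$.
For the standard algorithm, which has no drops, let $\beta=\beta_S$ and read $N$
and every $N_k$ as $1$. Define the integers $1\le K_0\le K$ by
\[
K_0=N_0-1+\Big\lceil\frac2\beta\log\frac{h_0}{\eps}\Big\rceil,\qquad
K=N-1+\Big\lceil\frac2\beta\log\frac H\eps\Big\rceil.
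\]

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:pg} holds with $p_g\ge1-1/(2K)$. Then, for either algorithm,
\[
\E[T_\eps]\le2K_0\qquad\text{and}\qquad
\Prob(T_\eps>k)\le2^{-\lfloor k/K\rfloor}\quad(k\ge0).
\]
In particular, $\E[e^{tT_\eps}]<\infty$ for $t<(\log2)/K$, and $\E[T_\eps]$ is
$\bigO(h_0/\eps^2)$ for the standard algorithm and $\bigO(h_0/\eps)$ for the
away-step algorithm.
\end{thm}

\begin{proof}
\emph{Runs of good iterations are short.} Suppose that $j<k<T_\eps$, that
iterations $j,\dots,k-1$ are all good, and that exactly $m$ of them are not drops.
Lemmas~\ref{lem:std} and~\ref{lem:away} give $\eps<h_k\le e^{-\beta m}h_j$.
Counting active vertices gives $1\le N_k\le N_j+m-(k-j-m)$. Hence
\[
k-j\le N_j-1+2m<N_j-1+\frac2\beta\log\frac{h_j}{\eps}.
\]
So $k-j<K$, and if $j=0$ then $k<K_0$.

\emph{The union bound.} Let $k\ge K_0$ and take $j=\max\{0,k-K\}$. By the first
step, if $T_\eps>k$ then some iteration $i$ with $j\le i<k$ is bad. Write
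$u_i=\Prob(T_\eps>i)$. Since $\{T_\eps>i\}\in\F_i$, \eqref{eq:pg} gives
$\Prob(T_\eps>i,\ \text{iteration $i$ is bad})\le u_i/(2K)$. Therefore
\begin{equation}\label{eq:avg}
u_k\le\frac1{2K}\sum_{i=\max\{0,k-K\}}^{k-1}u_i\qquad(k\ge K_0).
\end{equation}
Each $u_i$ appears on the right for at most $K$ values of $k$. Summing, and using
$u_k\le1$ for $k<K_0$, gives $\sum_{k=0}^ru_k\le K_0+\frac12\sum_{k=0}^ru_k$ for
every $r$. Thus $\E[T_\eps]=\sum_ku_k\le2K_0$. Since $u_i$ is nonincreasing,
\eqref{eq:avg} also gives $u_k\le u_{k-K}/2$ for $k\ge K$. This proves the tail
bound, and with it the finiteness of $\E[e^{tT_\eps}]$.

Finally, $2K_0\le2N_0+(4/\beta)\log(h_0/\eps)\le(2N_0+4/\beta)h_0/\eps$. The stated
orders follow because $\beta_A$ does not depend on $\eps$ and
$1\le1/\beta_S\le\max\{2H,4LD^2\}/\eps$.
\end{proof}

As $\eps\to0$, both $K_0$ and $K$ are $\bigO(\eps^{-1}\log\eps^{-1})$ for the
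standard algorithm and $\bigO(\log\eps^{-1})$ for the away-step algorithm. This
gives the iteration column of Table~\ref{tab}.

\subsection{Comparison of Constants}

The proof of the main result is complete. This optional subsection checks that
Theorem~\ref{thm:main} also covers the explicit values of $p_g$, and the explicit
bounds on $\E[T_\eps]$, that occur inside the proofs in \cite{BH}. These involve
the constant $\Omega=\zeta/\varphi$ of \cite{BS}. Here $\zeta$ is the least
positive slack $b_i-A_iv$ at a vertex $v$, and $\varphi$ is the largest norm of a
row $A_i$ that is slack at some vertex. The following second proof of
Lemma~\ref{lem:cone} adapts an extremal argument of Garber and Hazan \cite{GH}.

\begin{lemma}\label{lem:explicit}
We have $\Omega\le D$, and Lemma~\ref{lem:cone} holds with $w=\Omega/N$.
\end{lemma}

\begin{proof}
Given a nonzero $z\in P_U$, let $t\ge1$ be maximal with $tz\in P_U$, and write
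$tz=y-y'$ with $y\in\conv(U)$ and $y'\in\X$. Some $u\in U$ has weight at least
$1/N$ in a convex representation of $y$. For small $\eta>0$, the point
$y+\eta(y-u)$ stays in $\conv(U)$. It differs from $y'+\eta(y'-u)$ by
$(1+\eta)tz\notin P_U$, so the latter point is outside $\X$ for all small
$\eta>0$. Hence some row has $A_iy'=b_i>A_iu$. For this row,
$\zeta\le A_i(y'-u)\le\varphi D$ and
\[
\varphi\|tz\|\ge A_i(y'-y)=b_i-A_iy\ge(b_i-A_iu)/N\ge\zeta/N.
\]
As $P_U$ contains the segment from $0$ to $tz$, both claims follow.
\end{proof}

Take this $w$. The rates used in \cite{BH} are
$\beta_1=\min\{1/4,\eps/(8LD^2)\}=\beta_S/2$ and a constant $\beta_2$ whose
definition gives
\[
\beta_2\le\Big(\frac\Omega N\Big)^2\frac{\mu(1/2-2\eps_gD)}{8LD^2}
=\frac{\beta_A}{2}\le\frac1N.
\]
Using $\log t\le t-1$, we see that $2K_0$ is at most $2h_0/(\beta_1\eps)$ for the
standard algorithm and at most $2N_0+4h_0/(\beta_2\eps)$ for the away-step
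algorithm. These are the bounds on $\E[T_\eps]$ obtained in \cite{BH}.

To obtain them, \cite{BH} requires $1-p_g\le(e^\theta-1)/(e^{R\theta}-1)$ for a
certain $\theta>0$. Here $R=2+4M/(\beta_1\eps)$ and $R=4+8M/(\beta_2\eps)$ for the
two algorithms, and $M=\max\{1,\max_\X|f|\}\ge H/2$. By convexity of the
exponential, this forces $1-p_g\le1/R$. Our $K$ is at most $1+H/(\beta_1\eps)$ and
$N+H/(\beta_2\eps)\le2H/(\beta_2\eps)$, respectively. So $R\ge2K$ in both cases,
and Theorem~\ref{thm:main} applies to every such $p_g$.

\section{Sample Size Complexity}\label{sec:sample}

Suppose now that, given $\F_k$, the estimate $g_k$ is the average of $n$
independent copies of a random vector $G(x_k)$, where $\E[G(x)]=\nabla f(x)$ for
all $x\in\X$. Define the tolerance
\[
\tau=\frac{\eps}{4D}\quad\text{(standard)},\qquad
\tau=\frac{\eps_gw\sqrt{2\mu\eps}}{1+\eps_gD}\quad\text{(away-step)}.
\]

\begin{lemma}\label{lem:tau}
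If $k<T_\eps$ and $e_k\le\tau$, then iteration $k$ is good.
\end{lemma}

\begin{proof}
For the standard algorithm this is the definition. For the away-step algorithm,
Lemma~\ref{lem:gap} gives
$\Delta_k\ge w\sqrt{2\mu\eps}-D\tau=\tau/\eps_g\ge e_k/\eps_g$.
\end{proof}

The corresponding step in \cite{BH} uses a lower bound on $\Delta_k$ that was
derived assuming the iteration to be good. Lemma~\ref{lem:gap} makes that
assumption unnecessary.

Two choices of $p_g$ are of interest below. The choice in \cite{BH} has $1-p_g$ of
order $\eps^2$ for the standard algorithm and of order $\eps$ for the away-step
algorithm. Theorem~\ref{thm:main} allows $1-p_g=1/(2K)$. Pairs of orders refer to
the standard and away-step algorithms, in that order.

\subsection{The Bounded Second Moment Case}

\begin{assp}\label{ass:var}
There is $V_g<\infty$ with $\E\|G(x)-\nabla f(x)\|^2\le V_g$ for all $x\in\X$.
\end{assp}

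\begin{thm}\label{thm:var}
Under Assumption~\ref{ass:var}, condition \eqref{eq:pg} holds whenever
\[
n\ge\frac{V_g}{(1-p_g)\tau^2}.
\]
The right side is $\bigO(\eps^{-4})$ and $\bigO(\eps^{-2})$ for the $p_g$ of
\cite{BH}. It is $\bigO(\eps^{-3}\log\eps^{-1})$ and
$\bigO(\eps^{-1}\log\eps^{-1})$ for $p_g=1-1/(2K)$.
\end{thm}

\begin{proof}
By independence, $\E[e_k^2\mid\F_k]\le V_g/n$. Markov's inequality gives
$\Prob(e_k>\tau\mid\F_k)\le V_g/(n\tau^2)\le1-p_g$, and Lemma~\ref{lem:tau}
applies. The orders follow because $\tau^2$ is of order $\eps^2$ and $\eps$,
respectively.
\end{proof}

\subsection{The Sub-Gaussian Case}

\begin{assp}\label{ass:subg}
There is $\rho>0$ such that
$\E\exp\big(y^T(G(x)-\nabla f(x))\big)\le\exp\big(\rho^2\|y\|^2/(2d)\big)$ for all
$x\in\X$ and $y\in\R^d$.
\end{assp}

\begin{thm}\label{thm:subg}
Under Assumption~\ref{ass:subg}, condition \eqref{eq:pg} holds whenever
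\[
n\ge\frac{2\rho^2}{\tau^2}\log\frac{2d}{1-p_g}.
\]
The right side is $\bigO(\eps^{-2}\log\eps^{-1})$ and
$\bigO(\eps^{-1}\log\eps^{-1})$ for the $p_g$ of \cite{BH}. It is
$\bigO(\eps^{-2}\log\eps^{-1})$ and $\bigO(\eps^{-1}\log\log\eps^{-1})$ for
$p_g=1-1/(2K)$.
\end{thm}

\begin{proof}
By independence, each coordinate $Z$ of $g_k-\nabla f(x_k)$ satisfies
$\E[e^{tZ}\mid\F_k]\le\exp(t^2\rho^2/(2dn))$ for all real $t$. Chernoff's bound
gives $\Prob(|Z|>\tau/\sqrt d\mid\F_k)\le2\exp(-n\tau^2/(2\rho^2))$. If $e_k>\tau$,
then some coordinate has $|Z|>\tau/\sqrt d$. Hence
\[
\Prob(e_k>\tau\mid\F_k)\le2d\exp\big(-n\tau^2/(2\rho^2)\big)\le1-p_g,
\]
and Lemma~\ref{lem:tau} applies. The orders follow by substitution.
\end{proof}

The expected number of gradient samples drawn before time $T_\eps$ is
$n\,\E[T_\eps]\le2nK_0$, which gives the last column of Table~\ref{tab}.

\begin{thebibliography}{99}

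\bibitem{BS} A.~Beck and S.~Shtern, \emph{Linearly convergent away-step
conditional gradient for non-strongly convex functions}, Math. Program., 164
(2017), pp.~1--27.

\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg,
\emph{Convergence rate analysis of a stochastic trust-region method via
supermartingales}, INFORMS J. Optim., 1 (2019), pp.~92--119.

\bibitem{BH} N.~Boonsiriphatthanajaroen and S.~G. Henderson, \emph{A new
convergence analysis of two stochastic Frank-Wolfe algorithms}, arXiv:2504.04213,
April 2025.

\bibitem{FW} M.~Frank and P.~Wolfe, \emph{An algorithm for quadratic programming},
Naval Res. Logist. Quart., 3 (1956), pp.~95--110.

\bibitem{GH} D.~Garber and E.~Hazan, \emph{A linearly convergent variant of the
conditional gradient algorithm under strong convexity, with applications to online
and stochastic optimization}, SIAM J. Optim., 26 (2016), pp.~1493--1528.

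\bibitem{GIZ} D.~Goldfarb, G.~Iyengar and C.~Zhou, \emph{Linear convergence of
stochastic Frank Wolfe variants}, in Proc. AISTATS, PMLR 54, 2017, pp.~1066--1074.

\bibitem{HL} E.~Hazan and H.~Luo, \emph{Variance-reduced and projection-free
stochastic optimization}, in Proc. ICML, 2016. arXiv:1602.02101.

\bibitem{Jaggi} M.~Jaggi, \emph{Revisiting Frank-Wolfe: Projection-free sparse
convex optimization}, in Proc. ICML, 2013, pp.~427--435.

\bibitem{LJJ} S.~Lacoste-Julien and M.~Jaggi, \emph{On the global linear
convergence of Frank-Wolfe optimization variants}, in Advances in Neural
Information Processing Systems 28, 2015, pp.~496--504.

\bibitem{PR} J.~Pe\~na and D.~Rodr\'iguez, \emph{Polytope conditioning and linear
convergence of the Frank-Wolfe algorithm}, Math. Oper. Res., 44 (2019), pp.~1--18.
Numbering as in arXiv:1512.06142.

\bibitem{Williams} D.~Williams, \emph{Probability with Martingales}, Cambridge
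University Press, 1991.

\bibitem{WPP} E.~Wirth, J.~Pe\~na and S.~Pokutta, \emph{Fast convergence of
Frank-Wolfe algorithms on polytopes}, arXiv:2406.18789, 2024.

\end{thebibliography}

\end{document}
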